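# Eigenvectors in Indicator Form without a Spectral Gap: Treewidth, Eigenvalue Scales, and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Eldén's method for multiway spectral partitioning, the $k$ leading eigenvectors of a graph are rotated towards a matrix with one nonzero element per row. It is investigated how much of their squared norm $k$ can be retained when no spectral gap is assumed. The worst case is shown to be exactly $\gamma_k\sim 2\ln k$, the expected largest square of $k$ independent standard normal variables. For every $k$, this value is approached already by unweighted planar graphs of treewidth 2. More generally, let the treewidth be at most $w\ge2$, and let the distances from the $k$ leading eigenvalues to the next one have at most $\ell\ge2$ orders of magnitude. Then the worst case is $k(\log M)/M$ up to absolute constants, where $M=\min(k,w\ell)$. Trees and paths are shown to behave better, whatever their weights.

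**Running title:** Indicator Form without a Spectral Gap

## 1 Introduction

Let $\mathcal G$ be a connected graph, and let $X\in\mathbb R^{n\times k}$ hold the eigenvectors for the $k$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of its normalized adjacency matrix. Eldén [1] partitions the graph by solving the semi-sparse orthogonal (SSO) approximation problem

$$\min_{Q,\Psi}\|XQ-\Psi\|^2=:k-\kappa, \tag{1}$$

where $Q$ is orthogonal and $\Psi$ has one nonzero element per row. The number $\kappa$ is the part of $\|X\|^2=k$ that the best partitioning retains.

The method is justified in [1] by perturbation theory, which requires a gap between $\lambda_k$ and $\lambda_{k+1}$. However, in four of the examples reported there the ratio $(1-\lambda_{k+1})/(1-\lambda_k)$ is below 1.2, and yet more than 85% of $\|X\|^2$ is retained. These graphs are sparse, and one is a planar mesh. This suggests a question:

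> *Does the structure of a graph, without help from a gap, keep its leading eigenvectors near indicator form?*

We answer it in terms of the treewidth $w$ and the number $\ell$ of orders of magnitude (*scales*) among the differences $\lambda_j-\lambda_{k+1}$, $j\le k$.

| Class of graphs | Infimum of $\kappa$ |
|---|---|
| all graphs | exactly $\gamma_k\sim2\ln k$ |
| treewidth 2, even unweighted | exactly $\gamma_k$ |
| weighted square meshes | exactly $\gamma_k$ |
| treewidth $\le w$, at most $\ell$ scales ($w,\ell\ge2$) | of order $k(\log M)/M$, $M=\min(k,w\ell)$ |
| trees | at least $k^{1/3-o(1)}$ |
| paths | at least $k/4$ |

So planarity alone gives no protection: the spectral embedding of a planar graph can be arbitrarily close to a Gaussian cloud. At fixed treewidth, this can happen only if the relative gaps are exponentially small in $k$.

Two mechanisms are behind the result. Deleting a node changes the leading eigenspace by a bounded amount per scale, which gives the lower bound. Conversely, a single node can exchange one localized eigenvector for a prescribed one at every scale, which gives the matching examples.

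Notation is fixed in Section 2. Section 3 contains the lower bounds for general graphs, paths and trees. The sharp bound is derived in Section 4, with one approximation lemma deferred to Appendix A. Examples and conclusions follow in Sections 5 and 6.

Problem (1) originates in [2], and related rotations are used in [3, 4]. Known estimates of the distance to indicator form [5, 6] compare the Rayleigh quotients of disjointly supported vectors with $1-\lambda_{k+1}$. Such vectors are supplied by higher-order Cheeger inequalities [7], whose dependence on $k$ was recently made optimal [8]. The overlap with the eigenspace that this comparison guarantees is at best linear in the relative gaps. In Theorem 4.3 a gap enters only through its logarithm. Closest to that theorem are the numerical rank bounds for spectral projectors of banded matrices [9] and for matrices with displacement structure [10]; our Lemma 4.2 is a simple instance of that technique. For 2-partitioning, positive results on planar graphs are given in [11] and bad examples in [12]. We know of no earlier determination of the worst case of (1) for a class of graphs.

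## 2 Notation and Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius (or Euclidean) norm and inner product. Graphs are connected, without loops, and have positive edge weights. If $B$ is the weight matrix and $D$ the diagonal matrix of degrees, then $A=D^{-1/2}BD^{-1/2}$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. We assume $\lambda_k>\lambda_{k+1}$, only so that the range of $X$ is well defined. For a node set $S$, $A_S$ is the principal submatrix and $X_S$ consists of the corresponding rows.

A matrix is in *indicator form* if each row has at most one nonzero element. As in [1, Algorithm 3], a column may be empty. For fixed $Q$, the best $\Psi$ in (1) is $T(XQ)$, where $T$ keeps an element of largest modulus in each row. Thus, if $\xi_i^T$ are the rows of $X$,

$$\kappa=\kappa(X)=\max_{Q\in\mathcal O(k)}\ \sum_i\|Q^T\xi_i\|_\infty^2 .$$

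The function $\sqrt\kappa$ is a norm bounded by $\|\cdot\|$, and $\kappa(XQ)=\kappa(X)$. Hence $\kappa$ depends continuously on the eigenspace. A *refinement* of $X$ is obtained by adding zero rows and by replacing rows $\xi^T$ with groups $t_1\xi^T,\dots,t_r\xi^T$, where $\sum t_i^2=1$. Refinement does not change $\kappa$.

For independent standard normal variables $z_j$, put

$$\gamma_d=\mathbb E\max_{j\le d}z_j^2=\int_0^\infty\bigl(1-\mathbb P(z_1^2\le t)^d\bigr)\,dt .$$

Then $\gamma_1=1$, $\gamma_d$ increases, $\gamma_d/d$ decreases, and $\gamma_d\sim2\ln d$.

Positive numbers *occupy at most $\ell$ scales* if they can be covered by $\ell$ intervals of the form $[s,3s]$. The graph *has at most $\ell$ scales* if this holds for $\lambda_j-\lambda_{k+1}$, $j=1,\dots,k$. One can always take

$$\ell\le 1+\log_3\frac{1-\lambda_{k+1}}{\lambda_k-\lambda_{k+1}}. \tag{2}$$

A graph has *treewidth* at most $w$ if there are node sets (*bags*) of size at most $w+1$, indexed by a tree, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. Forests have treewidth at most 1, and adding a node raises the treewidth by at most 1. A bound $w\ge2$ is preserved when edges are subdivided, leaves are attached, or two graphs are joined by one edge. Graphs of treewidth 2 are planar.

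Finally we recall first-order perturbation theory [13, Chapter II]. Let $C(\eta)=C_0+\eta C_1+O(\eta^2)$ be symmetric, and let $E$ be an orthonormal basis of the eigenspace of $C_0$ for the eigenvalue $\mu$. Then $C(\eta)$ has an invariant subspace with an orthonormal basis $E(\eta)\to E$, and

$$E(\eta)^TC(\eta)E(\eta)=\mu I+\eta E^TC_1E+O(\eta^2). \tag{3}$$

## 3 Bounds that Do Not Involve the Eigenvalues

### 3.1 Random Rotations

All our lower bounds rest on the following lemma.

**Lemma 3.1.** *Let $X\in\mathbb R^{n\times k}$ have orthonormal columns. Let $Y=(Y_1\ \cdots\ Y_p)$ have at most $k$ orthonormal columns, where the blocks $Y_a$ are supported on disjoint sets of rows and have at most $M$ columns each. Then*

$$\kappa(X)\ge\frac{\gamma_M}{M}\cdot\frac{\|Y^TX\|^4}{k}.$$

*Proof.* Put $\beta_d=\gamma_d/d$. For $y\in\mathbb R^d$ and $Q$ uniformly distributed on $\mathcal O(d)$,

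$$\mathbb E\|T(y^TQ)\|^2=\beta_d\|y\|^2,\qquad \mathbb E\,T(y^TQ)Q^T=\beta_d\,y^T .$$

The first identity holds because the length and direction of a Gaussian vector are independent. The second expectation is invariant under the orthogonal maps that fix $y$, so it is a multiple of $y^T$. The multiple is found by taking the inner product with $y$.

Let $Y_a$ have $d_a$ columns, and let $Q=\operatorname{diag}(Q_1,\dots,Q_p)$ with $Q_a$ uniform on $\mathcal O(d_a)$. The matrix $\Psi$ with blocks $(\beta_M/\beta_{d_a})\,T(Y_aQ_a)$ is in indicator form. Since $\beta_M\le\beta_{d_a}$,

$$\mathbb E\,\Psi Q^T=\beta_MY,\qquad \mathbb E\|\Psi\|^2\le\beta_Mk .$$

Let $U$, with orthonormal columns, be a polar factor of $X^TY$. Then $\langle XU,Y\rangle$ is the sum of the singular values of $X^TY$. These are at most 1, so the sum is at least $\|Y^TX\|^2$. As $UQ$ extends to an orthogonal matrix, the Cauchy–Schwarz inequality gives $\langle XUQ,\Psi\rangle\le\sqrt\kappa\,\|\Psi\|$. Taking expectations, we get $\beta_M\|Y^TX\|^2\le\sqrt{\kappa\beta_Mk}$. ∎

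**Corollary 3.2.** *Let $X$ have $k$ orthonormal columns. Then $\kappa\ge\gamma_k$. Moreover, if each row $i$ is given a vector $v_i$ with $\|v_i\|\le\rho$, and at most $N$ different vectors are used, then*

$$\sum_i(\xi_i^Tv_i)^2\le\rho^2\lceil N/k\rceil\sqrt{k\kappa}. \tag{4}$$

*Proof.* For the first claim take $Y=X$ and $M=k$. For (4), by grouping and scaling it suffices to treat at most $k$ unit vectors. For each such $v$, let $\psi_v$ be $Xv$ restricted to the rows that were given $v$. Let $Y$ consist of the nonzero $\psi_v$, normalized. Since $v^TX^T\psi_v=\|\psi_v\|^2$, we have $\|Y^TX\|^2\ge\sum_v\|\psi_v\|^2$, and this sum is the left side of (4). Now apply Lemma 3.1 with $M=1$. ∎

### 3.2 Paths

For a path, $A$ is tridiagonal with positive off-diagonal elements. By the Gantmacher–Krein theorem [14], every nonzero vector in the range of $X$ then has at most $k-1$ sign changes. We turn this into a length bound by Crofton's formula, as is done for random polynomials in [15].

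**Proposition 3.3.** *For every weighted path, $\kappa\ge k/4$.*

*Proof.* The rows of $X$ are nonzero, because the first eigenvector is positive. Let $\alpha_i$ be the angle between $\xi_i$ and $\xi_{i+1}$. For a Gaussian vector $z$, $Xz$ changes sign between $i$ and $i+1$ with probability $\alpha_i/\pi$. Hence $\sum\alpha_i\le(k-1)\pi$. So there is a curve $c:\mathbb R\to S^{k-1}$ of speed at most 1 with $c(t_i)=\xi_i/\|\xi_i\|$ and $0\le t_i\le(k-1)\pi$.

Choose $\omega$ uniformly in $(-\pi/2,\pi/2)$. Let $t_i'$ be the point nearest to $t_i$ among $\omega,\omega+\pi,\dots,\omega+(k-1)\pi$, and put $v_i=c(t_i')$. The difference $t_i-t_i'$ is uniform on $(-\pi/2,\pi/2)$, and $\xi_i^Tv_i\ge\|\xi_i\|\cos(t_i-t_i')$. Therefore $\mathbb E\sum_i(\xi_i^Tv_i)^2\ge k/2$, and (4) gives $\sqrt{k\kappa}\ge k/2$. ∎

### 3.3 Trees

On a tree we have a sign count for the individual eigenvectors. Fiedler [16] proved the following for symmetric matrices whose off-diagonal elements are positive on the edges of a tree and zero elsewhere. If an eigenvector for the $j$th largest eigenvalue has no zero component, then it changes sign on exactly $j-1$ edges. We combine this with a dyadic decomposition of Rademacher–Menshov type.

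**Proposition 3.4.** *For every weighted tree,*

$$\kappa\ge\frac{k^{1/3}}{4(1+\log_2k)^{4/3}}.$$

*Proof.* If an eigenvector has a zero component, it has one adjacent to a nonzero component. By the eigenvalue equation at that node, two of its branches then share the eigenvalue. After a generic diagonal perturbation, disjoint principal submatrices have no common eigenvalue. So by continuity of $\kappa$ we may assume that $X$ has no zero element.

Walk around the tree, crossing each edge twice, and record the sign vector of the current row, flipping one sign at a time. This gives a sequence $\sigma(0),\dots,\sigma(L)$ in $\{\pm1\}^k$ with $L=k(k-1)$. Each node has a time $t_i$ such that $\|\xi_i\|_1=\xi_i^T\sigma(t_i)$.

Put $q=\lfloor\log_2k\rfloor$, and let $t^{(l)}$ be $t$ rounded down to a multiple of $2^l$. Then

$$\sigma(t)=\sum_{l=0}^{q-1}\bigl(\sigma(t^{(l)})-\sigma(t^{(l+1)})\bigr)+\sigma(t^{(q)}).$$

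For $0\le l\le q$, term number $l$ has squared length at most $4\cdot2^l$. It is determined by $t^{(l)}$, which takes at most $L/2^l+1\le k^2/2^l$ values. By (4) and the triangle inequality,

$$\sum_i\|\xi_i\|_1^2\le(q+1)^2\cdot8k\sqrt{k\kappa}.$$

Also $\sum_i\|\xi_i\|_\infty^2\le\kappa$ and $k\le\sum_i\|\xi_i\|_1\|\xi_i\|_\infty$. By the Cauchy–Schwarz inequality, $k^2\le8(q+1)^2(k\kappa)^{3/2}$, which gives the claim. ∎

## 4 Graphs of Bounded Treewidth

### 4.1 A Lower Bound

We will obtain the matrix $Y$ of Lemma 3.1 by deleting a few nodes. For a node set $S$, let $\nu(S)$ be the number of eigenvalues of $A_S$ that exceed $\lambda_{k+1}$. By interlacing, $\nu$ is monotone and at most $k$. It is additive over disjoint sets with no edges between them. The usual separator argument for tree decompositions [17] therefore applies.

**Lemma 4.1.** *Let $\mathcal G$ have treewidth at most $w$, and let $M\ge1$. There is a set $R$ of at most $(w+1)k/M$ nodes such that $\nu\le M$ for each component of $\mathcal G-R$.*

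*Proof.* We show by induction on $\nu(S)$ that $(w+1)\nu(S)/M$ nodes suffice for the subgraph induced by any set $S$. If $\nu(S)\le M$, nothing is deleted.

Otherwise, root a tree decomposition of $S$. Let $S_t$ be the set of nodes that occur only in the bag $t$ and its descendants, and choose a lowest $t$ with $\nu(S_t)>M$. Delete the nodes of the bag $t$. What remains of $S_t$ is the union of the sets $S_{t'}$ over the children $t'$ of $t$. These are mutually nonadjacent and satisfy $\nu(S_{t'})\le M$. The set $S'$ of all other remaining nodes has no edge to $S_t$, so $\nu(S')\le\nu(S)-M$. Apply the induction hypothesis to $S'$. ∎

**Lemma 4.2.** *Assume that $k'$ of the numbers $\lambda_j-\lambda_{k+1}$, $j\le k$, occupy at most $\ell$ scales. Let $R$ be a set of $r$ nodes, with complement $S$. Let $Y$ hold orthonormal eigenvectors of $A_S$ for the eigenvalues above $\lambda_{k+1}$, extended by zeros. Then*

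$$\|Y^TX\|^2\ge k'-\tfrac73r\ell .$$

*Proof.* Let $X'$ consist of the $k'$ columns in question. Let $Z$ hold the remaining eigenvectors of $A_S$, with diagonal eigenvalue matrix $\Gamma\le\lambda_{k+1}I$. Then

$$k'=\|X'_R\|^2+\|Y^TX'\|^2+\|Z^TX'_S\|^2,\qquad\|X'_R\|^2\le r .$$

Split $X'$ into at most $\ell$ groups of columns. Consider one group $\tilde X$, with eigenvalue matrix $\Lambda$ and differences in $[s,3s]$, and put $C=Z^T\tilde X_S$. The rows $S$ of the equation $A\tilde X=\tilde X\Lambda$ give

$$C\Lambda-\Gamma C=Z^TA_{SR}\tilde X_R=:F,\qquad\operatorname{rank}F\le r .$$

With $\mu=\lambda_{k+1}+2s$ this can be written

$$C=(\mu I-\Gamma)^{-1}F+(\mu I-\Gamma)^{-1}C(\mu I-\Lambda).$$

The first term has rank at most $r$, and the second has norm at most $\|C\|/2$. The singular values of $C$ are at most 1, so the Eckart–Young theorem gives $\|C\|^2\le r+\|C\|^2/4$. Thus $\|C\|^2\le4r/3$. Summing over the groups, $\|Y^TX'\|^2\ge k'-r-\frac43r\ell$. ∎

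**Theorem 4.3.** *Let $\mathcal G$ have treewidth at most $w$, and let $k'$ and $\ell$ be as in Lemma 4.2. For every integer $M\ge7(w+1)\ell k/k'$,*

$$\kappa\ge\frac49\cdot\frac{k'^2}{k}\cdot\frac{\gamma_M}{M}.$$

*Proof.* Lemma 4.1 gives a set $R$ with $r\le k'/(7\ell)$, so $\|Y^TX\|^2\ge2k'/3$. Choose the eigenvectors in $Y$ separately on each component of $\mathcal G-R$, and apply Lemma 3.1. ∎

For instance, $k'=\lceil k/2\rceil$ and $M=14(w+1)\ell$ give

$$\kappa\ge\frac{k}{126\,(w+1)\,(1+\log_3(1/\delta))},\qquad\delta=\frac{\lambda_{\lceil k/2\rceil}-\lambda_{k+1}}{1-\lambda_{k+1}} .$$

Here $\lambda_k$ and $\lambda_{k+1}$ need not be separated at all.

> *At bounded treewidth, a small gap costs only a factor logarithmic in the gap.*

### 4.2 An Arrowhead Matrix

To construct examples it is convenient to allow an arbitrary diagonal. A symmetric matrix $H$ is a *generalized Laplacian* of a graph if its off-diagonal elements are negative on the edges and zero elsewhere. A symmetric matrix $H$ of order greater than $k$ has *type $(k,\ell)$* if it is nonsingular and has exactly $k$ negative eigenvalues, all contained in $\ell$ open intervals of the form $(-3s,-s)$. We write $X_H$ for an orthonormal basis of its negative eigenspace.

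The next lemma takes us back to normalized adjacency matrices. It uses degenerating weights in the manner of Colin de Verdière [18], and is proved in Appendix A.

**Lemma 4.4.** *Let $H$ be a generalized Laplacian of type $(k,\ell)$ of a connected graph $\mathcal F$. There are graphs with $\lambda_k>\lambda_{k+1}$ and at most $\ell$ scales whose leading eigenspaces have orthonormal bases arbitrarily close to refinements of $X_H$. They can be taken to be*

*(a) unweighted graphs obtained from $\mathcal F$ by subdividing edges and attaching leaves, or*

*(b) weighted square meshes, if $\mathcal F$ is planar.*

The exchange of eigenvectors is performed by the following matrix. In the orthonormal basis $h,e_1,\dots,e_m,f_2,\dots,f_m$, let $J_m$ be symmetric with diagonal elements

$$J_{hh}=\varepsilon^{-2},\qquad J_{e_je_j}=\varepsilon^{4j},\qquad J_{f_jf_j}=-\varepsilon^{4j-1},$$

and with the off-diagonal elements

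$$J_{he_j}=-\sqrt2\,\varepsilon^j,\qquad J_{hf_j}=-\varepsilon^{j-1/2},$$

all others being zero. Without $h$, the negative eigenvectors would be the $f_j$. With $h$, they become nearly the $e_j$.

**Lemma 4.5.** *For small $\varepsilon>0$, $J_m$ is nonsingular and has exactly $m$ negative eigenvalues. They are $-\varepsilon^{4j}(1+O(\varepsilon))$, $j=1,\dots,m$, and the $j$th eigenvector tends to $e_j$ as $\varepsilon\to0$.*

*Proof.* The vector $h+\sum u_ie_i+\sum v_if_i$, with

$$u_i=\frac{\sqrt2\,\varepsilon^i}{s+\varepsilon^{4i}},\qquad v_i=\frac{\varepsilon^{i-1/2}}{s-\varepsilon^{4i-1}},$$

is an eigenvector for $-s$ if $s$ is a zero of

$$\chi(s)=\varepsilon^{-2}+s-\sum_{i=1}^m\frac{2\varepsilon^{2i}}{s+\varepsilon^{4i}}+\sum_{i=2}^m\frac{\varepsilon^{2i-1}}{\varepsilon^{4i-1}-s}.$$

Put $s=t\varepsilon^{4j}$ with $1/2\le t\le2$. The terms with $i<j$ are $O(\varepsilon^{-2i})$, and those with $i>j$ are $O(\varepsilon^{2i-1-4j})$. Hence, uniformly in $t$,

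$$\varepsilon^{2j}\chi(s)=1-\frac2{1+t}+O(\varepsilon).$$

The constant 1 comes from the last sum if $j\ge2$, and from $\varepsilon^{-2}$ if $j=1$. So $\chi$ has a zero with $t=1+O(\varepsilon)$. At this zero $u_j=\sqrt2\,\varepsilon^{-3j}/(1+t)$, while all other components are $O(\varepsilon^{-3j+1/2})$.

Deleting $h$ leaves a nonsingular diagonal matrix with $m-1$ negative elements. By interlacing, all eigenvalues other than the $m$ just found are positive. ∎

### 4.3 Prescribing the Eigenvectors

Let $V\in\mathbb R^{N\times d}$ have columns of length 1, the first of them positive. Its *symmetrization* is the matrix with the $N2^{d-1}$ rows

$$2^{-(d-1)/2}\,(v_{i1},\ \sigma_2v_{i2},\ \dots,\ \sigma_dv_{id}),\qquad1\le i\le N,\quad\sigma_2,\dots,\sigma_d=\pm1 .$$

The columns of a symmetrization are orthonormal.

**Proposition 4.6.** *Let $c,m\ge1$. Let $X$, with $k$ columns, be a direct sum of symmetrizations that have at most $1+cm$ columns each. Then there is a connected graph of treewidth at most $c+1$, with generalized Laplacians $H$ of type $(k,m+1)$, such that $X_H$ can be made arbitrarily close to $X$ extended by zero rows.*

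*Proof.* We first treat one symmetrization, with row set $\Omega$, first column $x_1$, and $d$ columns in all. Arrange the other columns in at most $c$ chains $x_{a,1},\dots,x_{a,m_a}$, with $m_a\le m$. We say that $x_{a,j}$ and its sign variable have *level* $j$.

*Step 1: a hierarchical matrix.* For $1\le j\le m$, let $\mathcal P_j$ be the partition of $\Omega$ in which two rows share a cell if they have the same index $i$ and the same signs at all levels above $j$. Let $\mathcal P_{m+1}=\{\Omega\}$. These partitions are nested.

Let $\Pi_j$ be the orthogonal projector onto the vectors that are proportional to $x_1$ on each cell of $\mathcal P_j$. Then $\Pi_jx_1=x_1$ and $\Pi_{m+1}=x_1x_1^T$. For $j<l$, the quotient $x_{a,l}/x_1$ is constant on each cell, so $\Pi_jx_{a,l}=x_{a,l}$. For $j\ge l$, each cell is invariant under flipping the sign variable of $x_{a,l}$, so $\Pi_jx_{a,l}=0$.

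As in Dyson's hierarchical model [19], we combine the projectors:

$$K=\varepsilon^4I-\sum_{j=1}^m\tau_j\Pi_j,\qquad\tau_j=\varepsilon^{4j}-\varepsilon^{4j+4}.$$

The matrix $K$ is positive definite, $x_1$ is an eigenvector, and $Kx_{a,l}=\varepsilon^{4l}x_{a,l}$.

*Step 2: one hub for each chain.* Extend $K$ to a symmetric matrix $H_0$ as follows. For each chain $a$, add a *hub* node $h$ and nodes $f_2,\dots,f_{m_a}$, with the same elements among themselves as in $J_{m_a}$. Couple the hub to $\Omega$ by the vector

$$-\Bigl(x_1+\sum_j\sqrt2\,\varepsilon^jx_{a,j}\Bigr),$$

which is negative for small $\varepsilon$. Put $H_1=H_0-\tau x_1x_1^T$, where $\tau=\tau_{m+1}>0$.

The compression of $H_0$ to $x_1^\perp$ is the direct sum of the matrices $J_{m_a}$, with $e_j=x_{a,j}$, and a restriction of $K$. Apply (3) to $H_1/\tau$ and let $\tau\to\infty$. One eigenvalue of $H_1$ is $-\tau+O(1)$, with eigenvector tending to $x_1$, and the rest of $H_1$ tends to the compression. Take first $\varepsilon$ small and then $\tau$ large. By Lemma 4.5, $H_1$ has type $(d,m+1)$, and its negative eigenspace is as close as we wish to the range of the symmetrization.

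*Step 3: replacing the projectors by a tree.* Form a rooted tree whose nodes are the cells of $\mathcal P_1,\dots,\mathcal P_{m+1}$. The parent $t^+$ of a cell $t$ is the cell containing it in the next partition. For $t\in\mathcal P_j$, let $x^t$ be $x_1$ restricted to $t$, and put $\rho_t=\tau_j/\|x^t\|^2$. Then

$$H_1=G_{11}-\sum_t\rho_t\,x^t(x^t)^T,$$

where $G_{11}$ has off-diagonal elements only in the rows and columns of the hubs.

Introduce a variable $y_t$ for each cell, with $y_{t^+}=0$ at the root. Let $G$ be the matrix of the quadratic form

$$g^TG_{11}g-2\sum_{t\in\mathcal P_1}y_t\,\langle x^t,g\rangle+\sum_t\frac{(y_t-y_{t^+})^2}{\rho_t}$$

in the variables $(g,y)$. It is a generalized Laplacian of a connected graph that becomes a forest when the hubs are deleted. So the treewidth is at most $c+1$.

In the independent variables $\delta_t=y_t-y_{t^+}$, the last two terms equal $\sum_t(\delta_t^2/\rho_t-2\delta_t\langle x^t,g\rangle)$. Their minimum is $-\sum_t\rho_t\langle x^t,g\rangle^2$. Thus the block $G_{22}$ is positive definite, and its Schur complement is $H_1$.

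Put $H=\operatorname{diag}(I,\beta I)\,G\,\operatorname{diag}(I,\beta I)$, which is a generalized Laplacian of the same graph. Fix $\mu>0$ such that $H_1+\mu I$ is positive definite. Then $H+\mu I$ is positive definite, and block inversion shows that

$$(H+\mu I)^{-1}\to\operatorname{diag}\bigl((H_1+\mu I)^{-1},0\bigr),\qquad\beta\to\infty .$$

Hence the additional eigenvalues tend to $+\infty$, while the others, and the negative eigenspace, tend to those of $H_1$.

*Step 4: direct sums.* Use the same $\varepsilon$ and $\tau$ for all summands. The negative eigenvalues then lie in the $m+1$ intervals $(-\frac32s,-\frac12s)$ with $s=\tau,\varepsilon^4,\dots,\varepsilon^{4m}$. Finally, join the graphs in a row by single edges with negative elements sufficiently close to zero. ∎

With $c=1$ and $m=k-1$, Proposition 4.6 and Lemma 4.4 say the following.

> *Up to refinement and an arbitrarily small error, every symmetrization is the spectral embedding of an unweighted planar graph.*

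### 4.4 The Sharp Bound

Let $\kappa^*(k,w,\ell)$ be the infimum of $\kappa$ over all graphs with $\lambda_k>\lambda_{k+1}$, treewidth at most $w$, and at most $\ell$ scales.

**Theorem 4.7.** *Let $k,w,\ell\ge2$ and $M=\min(k,w\ell)$. Then*

$$\frac1{24}\cdot\frac{k\,\gamma_M}{M}\ \le\ \kappa^*(k,w,\ell)\ \le\ 3\cdot\frac{k\,\gamma_M}{M},$$

*and*

$$\kappa^*(k,w,\ell)=\gamma_k\qquad\text{if }k\le1+(w-1)(\ell-1).$$

*Both statements remain true if only unweighted graphs are admitted. The infimum of $\kappa$ over weighted square meshes is also $\gamma_k$.*

*Proof.* If $k\le w\ell$, the lower bound follows from $\kappa\ge\gamma_k$. Otherwise, apply Theorem 4.3 with $k'=k$ and the integer $7(w+1)\ell$, which lies between $M$ and $\frac{21}2M$. The resulting constant is $\frac49\cdot\frac2{21}>\frac1{24}$.

For the upper bounds, let $z\in\mathbb R^d$ be standard Gaussian, and let $U\in\mathbb R^{d\times k}$ have orthonormal rows. We claim that

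$$\mathbb E\|U^Tz\|_\infty^2\le\gamma_d. \tag{5}$$

Šidák's inequality [20] states that a centered Gaussian vector $g$ satisfies $\mathbb P(\|g\|_\infty\le s)\ge\prod_j\mathbb P(|g_j|\le s)$. So the left side of (5) is at most $\mathbb E\max_{j\le k}t_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal and the $t_j$ are the squared column lengths of $U$. This function of $t$ is convex on the polytope $0\le t_j\le1$, $\sum t_j=d$. It equals $\gamma_d$ at every vertex, which proves (5).

Next we discretize. Given $\delta>0$, choose a function $\phi$ with finitely many values, all positive, such that

$$\mathbb E\,\phi(|z_1|)^2=1,\qquad\mathbb E\bigl(\phi(|z_1|)-|z_1|\bigr)^2\le\delta^2 .$$

Put $\tilde z_j=\operatorname{sign}(z_j)\,\phi(|z_j|)$. Let $V$ have a row $\sqrt p\,v^T$ for each value $v$ that $(|\tilde z_1|,\dots,|\tilde z_d|)$ takes with probability $p>0$. By (5), the rows $\xi^T$ of the symmetrization of $V$ satisfy

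$$\sum_\xi\|U^T\xi\|_\infty^2=\mathbb E\|U^T\tilde z\|_\infty^2\le\bigl(\sqrt{\gamma_d}+\delta\sqrt d\bigr)^2. \tag{6}$$

Put $M_0=1+(w-1)(\ell-1)$, and write $k$ as a sum of $\lceil k/M_0\rceil$ positive integers $d_b\le M_0$. Let $X$ be the direct sum of the corresponding symmetrizations. Applying (6) to the row blocks of an arbitrary $Q\in\mathcal O(k)$ gives $\kappa(X)\le\sum_b\gamma_{d_b}+O(\delta)$.

Now use Proposition 4.6 with $c=w-1$ and $m=\ell-1$, followed by Lemma 4.4(a). Letting $\delta\to0$, we see that the infimum over unweighted graphs is at most $\sum_b\gamma_{d_b}$.

If $k\le M_0$, this sum is $\gamma_k$, and equality follows from Corollary 3.2. If $k>M_0$, then $M_0\le M\le2M_0$, because $2M_0-w\ell=(w-2)(\ell-2)\ge0$. The sum is then at most $\lceil2k/M\rceil\gamma_M\le3k\gamma_M/M$.

For meshes, take $w=2$ and $\ell=k$, and use Lemma 4.4(b). ∎

The condition $w\ge2$ cannot be dropped. For $w=1$ and $\ell=k$ the upper bound would be $O(\log k)$, which contradicts Proposition 3.4.

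## 5 Examples

**Graphs from Applications.** The table is derived from the rounded eigenvalues and the residuals printed in [1, Section 5]. No new experiments were made.

| Graph | $k$ | $(1-\lambda_{k+1})/(1-\lambda_k)$ | Bound (2) on $\ell$ | Relative residual |
|---|---|---|---|---|
| Astrophysics | 6 | 1.18 | 2 | 0.044 |
| Power grid | 14 | 1.12 | 3 | 0.290 |
| Yeast | 3 | 1.11 | 3 | 0.188 |
| Mesh | 6 | 1.09 | 3 | 0.361 |

All four graphs have a poor gap but few scales. Theorem 4.3 concerns growth in $k$, and its constants are too weak to account for these particular residuals.

**Cut Functions.** The cut function $\Phi^{\rm cut}_{\mathcal G}$ of [1] is the minimum of $\|I-\Phi^TA\Phi\|$ over nonnegative $\Phi$ with $k$ orthonormal columns and one nonzero element per row. An informal summary in [1, Section 4.4] presents a small residual as necessary for this minimum to be small. Our meshes show that it is not.

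In the notation of Appendix A(b), divide the vectors $e_u$ into $k$ nonempty groups, and let the columns of $\Phi$ be the normalized group sums. Then $A_0\Phi=\Phi$, so $\Phi^{\rm cut}_{\mathcal G}=O(\eta)$ can be made arbitrarily small. At the same time the squared residual can be arbitrarily close to its largest possible value, $k-\gamma_k$. The theorems of [1] are not affected.

## 6 Conclusions

Usually a partitioning is assumed to exist, and a gap is used to show that the eigenvectors reveal it. Here we have assumed neither, and have bounded the SSO residual from the structure of the graph. For treewidth $w\ge2$ and $\ell\ge2$ scales, the worst case is governed by the single product $w\ell$. When this product is bounded, a fixed fraction of $\|X\|^2$ is retained for all $k$. When $(w-1)(\ell-1)\ge k-1$, the graph can be as bad as an arbitrary matrix with orthonormal columns.

The true order for trees is left open: we have only placed it between $k^{1/3-o(1)}$ and $k$. Our extremal graphs are also very large, and we have not determined how small they can be.

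## Appendix A: From Generalized Laplacians to Graphs

**Proof of Lemma 4.4.** Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $H$. Since $\theta_{k+1}>0$, the differences $\theta_{k+1}-\theta_j$, $j\le k$, lie in $\ell$ open intervals of the form $(s,3s)$. In both constructions the numbers $\lambda_j-\lambda_{k+1}$, multiplied by a common factor, will tend to these differences. This gives $\lambda_k>\lambda_{k+1}$ and the bound on the number of scales.

**(a)** By the Perron–Frobenius theorem, $\theta_1$ has a positive eigenvector $p$. For each edge put $c_{uv}=-h_{uv}p_up_v>0$. If $y_u=p_uf_u$, then

$$y^T(H-\theta_1I)y=\sum_{uv}c_{uv}(f_u-f_v)^2 .$$

Replace each edge $uv$ by a path of $\lceil N/c_{uv}\rceil$ edges, attach $\lceil N^3p_u^2\rceil$ leaves to each node $u$, and let $N\to\infty$. On the new graph put

$$\mathcal E(f)=\sum_{\text{edges }ij}(f_i-f_j)^2,\qquad\|f\|_D=\|D^{1/2}f\| .$$

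The numbers $1-\lambda_j$ are the min-max values of $\mathcal E(f)/\|f\|_D^2$, and an eigenfunction $f$ gives the eigenvector $D^{1/2}f$ of $A$.

Write $f=\tilde f+g$, where $\tilde f$ agrees with $f$ at the original nodes, is linear along the paths, and equals $f_u$ on the leaves at $u$. Since $\tilde f$ is harmonic at the new nodes and $g$ vanishes at the original ones,

$$\mathcal E(f)=\mathcal E(\tilde f)+\mathcal E(g),\qquad\|g\|_D^2=O(N^2)\,\mathcal E(g).$$

Now put $y_u=\sqrt{2N^3}\,p_uf_u$. Uniformly in $f$,

$$\|\tilde f\|_D^2=(1+o(1))\|y\|^2,\qquad2N^4\mathcal E(\tilde f)=(1+o(1))\,y^T(H-\theta_1I)y .$$

Test functions with $g=0$ give $2N^4(1-\lambda_j)\le\theta_j-\theta_1+o(1)$ for $j\le k+1$. On the span of the first $k+1$ eigenfunctions we therefore have $\|g\|_D=O(1/N)\|f\|_D$. So the map $f\mapsto y$ is asymptotically isometric there, and the min-max principle gives the reverse inequality. Hence $2N^4(1-\lambda_j)\to\theta_j-\theta_1$.

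Any subsequential limit of the images of the first $k$ eigenfunctions is an orthonormal system with $y_j^THy_j\le\theta_j$. As $\theta_k<\theta_{k+1}$, it spans the negative eigenspace of $H$. Up to $o(1)$, the eigenvector matrix has columns $D^{1/2}\tilde f_j$. Its rows inside the paths have total norm $o(1)$. Its rows at $u$ and at the leaves of $u$ are multiples of row $u$ of $(y_1\ \cdots\ y_k)$, with squared factors summing to $1+o(1)$. This is the required approximate refinement.

**(b)** Every planar graph is a minor of a square mesh [17]. Apply this to $\mathcal F$ with a leaf attached to each node, and assign the unused mesh nodes one by one to adjacent sets. The mesh is then partitioned into connected sets $C_u$ of at least two nodes each, with an edge between $C_u$ and $C_v$ for every edge $uv$ of $\mathcal F$.

Let $A_0$ be block diagonal, where block $u$ is the 0–1 adjacency matrix of $C_u$ divided by its largest eigenvalue. Let $e_u$ be the unit Perron vector of this block, extended by zeros, and let $E$ have the columns $e_u$. The largest eigenvalue of $A_0$ is 1, and $E$ is a basis of its eigenspace.

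Let the diagonal blocks of the symmetric matrix $A_1$ be those of $A_0$ multiplied by $-h_{uu}$. For each edge $uv$ of $\mathcal F$, choose one mesh edge $ij$ with $i\in C_u$ and $j\in C_v$, and give it the element $-h_{uv}/(e_u(i)e_v(j))$. All other elements are zero. Then $E^TA_1E=-H$. With $A_2$ the 0–1 adjacency matrix of the mesh, put

$$A(\eta)=A_0+\eta A_1+\eta^2A_2 .$$

For small $\eta>0$ this matrix is positive on the mesh edges and zero elsewhere. By (3), its leading eigenvalues are $1-\eta\theta_j+O(\eta^2)$, and its leading $k$-dimensional eigenspace tends to the range of $EX_H$. The matrix $EX_H$ is a refinement of $X_H$.

Finally, let $\lambda$ and $p>0$ be the Perron root and vector of $A(\eta)$. The weights $b_{ij}=p_iA(\eta)_{ij}p_j$ give the degrees $\lambda p_i^2$, so the normalized adjacency matrix of this weighted mesh is $A(\eta)/\lambda$. ∎
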